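\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\numberwithin{equation}{section}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\SCP}{\mathcal{P}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\defeq}{\vcentcolon=}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{asmp}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}

\title[Global optimality of mean-field Adam]{Mean-Field Adam Trains Two-Layer ReLU Networks\\ to Global Optimality}
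\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For bounded continuous forces, mean-field Adam is known to approach the set of critical parameter distributions, but these need not minimize the objective.
We prove that, for a two-layer ReLU network trained on finitely many data points with a smooth convex loss, the objective converges to its global infimum.
The result holds for Gaussian initial weights of any scale, zero initial memory, and averaging rates corresponding to $\beta_1^2<\beta_2$, with or without bias correction.
It applies to every data set when an $\ell^2$ penalty is present, and to all inputs and almost all labels when there is none.
We add no noise and do not assume that the dynamics converge.
We deduce that the continuous-time dynamics converge to the exact optimal value at every sufficiently large finite width, and that minibatch Adam reaches any prescribed accuracy in the small-step regime.
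The corresponding statement for gradient flow is false: on a data set of two points, and from an initialization for which Adam succeeds, gradient flow stays away from the optimum at every width.
The difference comes from Adam's normalization, which prevents large neurons from turning quickly.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

Adam \cite{KingmaBa} is a standard method for training neural networks, and it routinely reaches small values of nonconvex objectives.
For gradient descent, the mean-field theory of two-layer networks offers a partial explanation of such behavior \cite{ChizatBach,MeiMontanariNguyen}.
The objective is convex in the distribution of the neurons, and a sufficiently rich distribution cannot converge to a suboptimal limit.
Without added noise, this explanation has two gaps.
Convergence of the dynamics is an assumption \cite{ChizatBach,PetitPoonPeyre}.
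Moreover, for ReLU networks on finite data the required richness can be lost during training, and gradient flow then fails at every width \cite{BoursierFlammarion,BoursierEtAl}.

Huffman and Cohen \cite{HuffmanCohen} recently began the long-time analysis of Adam in the mean-field regime.
They proved that the law of the parameters approaches the set of critical laws when the force is bounded and continuous, and they noted that global optimality would require more structure.

In this paper, we prove that mean-field Adam minimizes the training objective of a two-layer ReLU network globally.
No convergence assumption is needed, and the theorem covers examples on which gradient flow fails.

\subsection{From Adam to a mean-field differential inclusion}

A network with neurons $x_i=(a_i,w_i)\in\RR\times\RR^d$ maps an input $\xi$ to $N^{-1}\sum_{i=1}^Na_i(w_i\cdot\xi)_+$.
Given a step size $h>0$ and gradient estimates $\hat g^k$, Adam starts from $M^0=V^0=0$ and updates each neuron coordinatewise by
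\begin{equation}\label{eq:discrete}
\begin{aligned}
M^{k+1}&=\beta_1M^k+(1-\beta_1)\hat g^k,\\
V^{k+1}&=\beta_2V^k+(1-\beta_2)(\hat g^k)^2,\\
X^{k+1}&=X^k-h\,M^{k+1}/\mathsf S\bigl((k+1)h,V^{k+1}\bigr).
\end{aligned}
\end{equation}
We write $\beta_i=e^{-\rho_ih}$, fix $\varepsilon>0$, and allow either of the denominators
\begin{equation}\label{eq:denominators}
\mathsf S(t,v)=\sqrt{v+\varepsilon}
\qquad\text{or}\qquad
\mathsf S(t,v)=(1-e^{-\rho_1t})\left(\sqrt{\frac{v}{1-e^{-\rho_2t}}}+\varepsilon\right).
\end{equation}
The first is the one used in \cite{HuffmanCohen}.
With the second, \eqref{eq:discrete} is the algorithm of \cite{KingmaBa}, including bias correction.

Letting $h\to0$ with $\rho_1,\rho_2$ fixed leads to
\begin{equation}\label{eq:system}
\dot X_t=-\frac{M_t}{\mathsf S(t,V_t)},\qquad
\dot M_t=\rho_1(g_t-M_t),\qquad
\dot V_t=\rho_2(p_t-V_t),
\end{equation}
where the force $g_t$ depends on $X_t$ and on its law.
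For a continuous force and full batches, $p_t=g_t^2$.
Here the force jumps whenever a neuron crosses an activation boundary, and both rapid crossings and minibatch sampling can make $p_t$ larger than $g_t^2$.
We therefore treat \eqref{eq:system} as a differential inclusion and prove our results for all of its solutions.

\subsection{Main contributions}

Throughout, $\rho_2<2\rho_1$, which is the familiar condition $\beta_1^2<\beta_2$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item \textit{Global optimality.}
Theorem~\ref{thm:main} shows that the objective converges to its infimum over all distributions of neurons.
It suffices that the initial law have full support and a finite second moment.
With an $\ell^2$ penalty, the data are arbitrary.
Without one, we exclude a null set of label vectors, which for the square loss lies in finitely many quadrics.
\item \textit{Finite width and discrete time.}
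By Theorem~\ref{thm:stability} and Corollary~\ref{cor:width}, the initial laws from which all solutions reach the optimal value form an open and dense set.
Hence sufficiently wide finite networks converge to the exact optimal value, and the time needed for a given accuracy stays bounded as the width grows.
The algorithm \eqref{eq:discrete} attains the same accuracy as $h\to0$, for any batch size.
\item \textit{Separation from gradient flow.}
Proposition~\ref{prop:gf} gives a problem and an initialization for which these results apply, while every gradient flow trajectory stays a fixed distance above the optimal value.
\end{enumerate}

The mechanism is a speed limit.
The gradient field of a ReLU neuron is homogeneous of degree one, so under gradient flow large and small neurons turn at the same rate, and an activation region can be emptied in finite time.
Under Adam, a neuron of norm $R$ needs a time of order $R$ to turn.
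The tails of the initial law therefore retain neurons in all directions at every time.
The same effect is the main obstacle in the analysis, because slow neurons of very small probability may carry a fixed part of the prediction while being invisible in weak limits.

The proof has three steps.
First, we show that the momentum of each neuron tracks the gradient along a nearby face of the activation arrangement.
Together with the energy inequality, this places the residual near a finite set at most large times.
Second, we show that the residual approaches a single point of this set, at least in time average.
Third, if that point is not optimal, we find a set of large neurons of positive probability that dissipate an infinite amount of energy, which is impossible.

The results are qualitative.
We prove convergence of the objective and the residual, not of the parameters, and we give no bound on the required time or width.
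The range $\rho_2\geq2\rho_1$ and the exceptional labels in the unregularized problem are left open.

\subsection{Related work}

\textit{Continuous-time and mean-field Adam.}
Energy methods for Adam were developed by Belotto da Silva and Gazeau \cite{BelottoGazeau} and Barakat and Bianchi \cite{BarakatBianchi}, and Xiao et~al.\ \cite{XiaoEtAl} use differential inclusions to treat nonsmooth objectives.
Our starting point is the mean-field energy of Huffman and Cohen \cite{HuffmanCohen}.
For nonconvex objectives, these works establish criticality.
The theorem in \cite{HuffmanCohen} allows a larger range of averaging rates than ours, but it does not apply to the ReLU force, which is unbounded and discontinuous.
Yang and Littwin \cite{YangLittwin} derive infinite-width limits of Adam over finitely many steps.
Gao \cite{Gao} proves global convergence of Adam, with linear rates, in the neural tangent kernel regime, where the features remain close to their initial values.

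\textit{Global convergence of gradient flow.}
Chizat and Bach \cite{ChizatBach} show that a convergent mean-field gradient flow has an optimal limit, by exhibiting particles that would otherwise escape to infinity.
Wojtowytsch \cite{Wojtowytsch} adapts this to ReLU networks with regular data distributions, assuming convergence of the velocity potentials.
Petit, Poon, and Peyr\'e \cite{PetitPoonPeyre} extend the conditional result to further architectures, in part through escape regions at large radius.
Our last step follows this escape strategy.
In those works, continuity of the flow map keeps the escape region populated, whereas we use the speed limit.
Results without a convergence assumption are available for linearly independent inputs and fixed output weights \cite{ChenEtAl}, and for methods tuned to move directions slowly relative to masses \cite{Chizat,AkiyamaSuzuki}.
The latter idea is related to ours, since Adam slows the rotation of large neurons without any tuning.

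\textit{ReLU networks on finite data.}
Pilanci and Ergen \cite{PilanciErgen} reformulate the regularized problem as a convex program indexed by activation patterns.
Wang, Lacotte, and Pilanci \cite{WangLacottePilanci} relate stationary points to optima of its subprograms, and our critical residuals are a dual form of their description.
Boursier and Flammarion \cite{BoursierFlammarion} prove that gradient flow from a small initialization can fail at every width, and Boursier et~al.\ \cite{BoursierEtAl} obtain a regularized counterpart.
Proposition~\ref{prop:gf} is a short instance of their alignment mechanism, included so that the two methods can be compared from one initialization.

\subsection{Organization}

Section~\ref{sec:main} states the model and the results, and Section~\ref{sec:energy} contains the energy estimates.
Section~\ref{sec:residual} determines the long-time behavior of the residual.
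Sections~\ref{sec:escape} and~\ref{sec:stability} prove the two main theorems.
The appendices contain two facts from convex analysis, the compactness and existence of solutions, and the example for gradient flow.

\section{Model and main results}\label{sec:main}

\subsection{Notation}

Fix inputs $\xi_1,\ldots,\xi_n\in\RR^d$, labels $y\in\RR^n$, and a penalty parameter $\gamma\geq0$.
The coordinates of $x=(a,w)\in\RR^{1+d}$ are indexed by $0,\ldots,d$, and superscripts $a$ and $w$ denote the two blocks of a vector in this space.
We write $\SCP_2$ for the probability measures on $\RR^{1+d}$ with finite second moment, equipped with the Wasserstein distance $\WW_2$.
For $\nu\in\SCP_2$, set
\begin{gather*}
\psi(w)\defeq\bigl((w\cdot\xi_j)_+\bigr)_{j=1}^n,\qquad
f(\nu)\defeq\int a\psi(w)\,\nu(\dd x),\qquad
F(f)\defeq\sum_{j=1}^n\ell_j(f_j-y_j),\\
Q(\nu)\defeq F(f(\nu))+\frac\gamma2\int|x|^2\,\nu(\dd x),\qquad
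Q_*\defeq\inf_{\nu\in\SCP_2}Q(\nu).
\end{gather*}
The following assumption is in force throughout the paper.

\begin{asmp}\label{asmp:standing}
Each $\ell_j\colon\RR\to[0,\infty)$ is convex and has a $\Lambda$-Lipschitz derivative, where $\Lambda>0$.
The averaging rates satisfy $0<\rho_2<2\rho_1$.
\end{asmp}

This covers the square and Huber losses.
It also covers the logistic and squared hinge losses, for which the class is encoded in $\ell_j$ and $y_j$ acts as an offset.
We call $\nabla F(f(\nu))$ the \textit{residual} of $\nu$.
For $r\in\RR^n$, define
\begin{equation*}
U_r(x)\defeq a\,r\cdot\psi(w)+\frac\gamma2|x|^2,\qquad
\Phi(r)\defeq\inf_{f\in\RR^n}\bigl(F(f)-r\cdot f\bigr)\in[-\infty,\infty).
\end{equation*}
When $r$ is the residual of $\nu$, the potential $U_r$ is the first variation of $Q$ at $\nu$.

\subsection{The dynamics and its solutions}

Let $G(r,x)$ be the set of vectors
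\begin{equation}\label{eq:force}
g=\Bigl(r\cdot\psi(w),\ a\sum_{j=1}^nr_j\chi_j\xi_j\Bigr)+\gamma x,
\end{equation}
where $\chi_j=1$ if $w\cdot\xi_j>0$, $\chi_j=0$ if $w\cdot\xi_j<0$, and $\chi_j\in[0,1]$ otherwise.
Thus the penalty enters through the gradient and is not decoupled from it.
With $K\defeq n\max_j|\xi_j|$, put
\begin{gather*}
b_0(r,x)\defeq(K|r|+\gamma)|x|,\qquad b_i(r,x)\defeq K|r||a|+\gamma|x|\quad(1\leq i\leq d),\\
\Gamma(r,x)\defeq\bigl\{(g,p):g\in G(r,x),\ g_i^2\leq p_i\leq b_i(r,x)^2\text{ for }0\leq i\leq d\bigr\}.
\end{gather*}
The map $\Gamma$ is locally bounded, has closed graph, and has nonempty convex values.

\begin{defn}
A \textit{solution} with initial law $\nu_0\in\SCP_2$ is a process $Z=(X,M,V)$ with locally absolutely continuous paths such that $\Law(X_0)=\nu_0$, $M_0=V_0=0$, and $\nu_t\defeq\Law(X_t)\in\SCP_2$, and such that, almost surely, \eqref{eq:system} holds for almost every $t$ with
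\begin{equation*}
(g_t,p_t)\in\Gamma(r_t,X_t),\qquad r_t\defeq\nabla F(f(\nu_t)).
\end{equation*}
It has \textit{width $N$} if its probability space is $\{1,\ldots,N\}$ with the uniform measure.
\end{defn}

\begin{prop}\label{prop:existence}
Every $\nu_0\in\SCP_2$ is the initial law of a solution.
If $\nu_0$ is the empirical law of $N$ points, then there is such a solution of width $N$.
\end{prop}

The proof, in Appendix~\ref{sec:compactness}, obtains solutions as limits of \eqref{eq:discrete}.
We do not need uniqueness.
Along a solution we write $X_t=(A_t,W_t)$ and $S_t=\mathsf S(t,V_t)$, and we define
\begin{equation*}
D_t\defeq\sum_{i=0}^d\frac{M_{t,i}^2}{S_{t,i}}\quad(t>0),\qquad D_0\defeq0,\qquad
\FF(t)\defeq Q(\nu_t)+\frac1{2\rho_1}\EE D_t.
\end{equation*}
For the first denominator in \eqref{eq:denominators}, $\FF$ is the energy of \cite{BelottoGazeau,HuffmanCohen}.

\subsection{First main result: global optimality}

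For an activation pattern $s\in\{-1,0,1\}^n$, let
\begin{equation*}
E_s\defeq\{w:w\cdot\xi_j=0\text{ whenever }s_j=0\},\qquad
\mathcal C_s\defeq\{w\in E_s:s_j\,w\cdot\xi_j\geq0\text{ for all }j\}.
\end{equation*}
Let $P_s$ be the orthogonal projection onto $E_s$, and set $u_s(r)\defeq P_s\sum_{j:s_j=1}r_j\xi_j$.
Then
\begin{equation}\label{eq:linear}
r\cdot\psi(w)=u_s(r)\cdot w,\qquad w\in\mathcal C_s.
\end{equation}
For $r\in\RR^n$ and a set $\Sigma$ of patterns, define
\begin{equation*}
\Sigma(r)\defeq\{s:|u_s(r)|\leq\gamma\},\qquad
\mathcal K_\Sigma\defeq\{r'\in\RR^n:|u_s(r')|\leq\gamma\text{ for all }s\in\Sigma\}.
\end{equation*}

\begin{defn}
A vector $\bar r\in\RR^n$ is a \textit{critical residual} if it is the unique maximizer of $\Phi$ on $\mathcal K_{\Sigma(\bar r)}$.
In this case $\Phi(\bar r)$ is a \textit{critical value}.
The label vector $y$ is \textit{regular} if distinct critical residuals have distinct critical values.
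\end{defn}

There are finitely many critical residuals, since $\Sigma(\bar r)$ determines $\bar r$.
By Lemma~\ref{lem:regular}, Lebesgue-almost every $y$ is regular, whatever the inputs and the functions $\ell_j$.

\begin{asmp}\label{asmp:main}
The following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item \textit{Initial law.} For each $\varsigma\in\{-1,1\}$ and each unit vector $\theta\in\RR^d$, the support of $\nu_0\in\SCP_2$ contains a sequence $x_k$ with $|x_k|\to\infty$ and $x_k/|x_k|\to(\varsigma,\theta)/\sqrt2$.
\item \textit{Labels.} Either $\gamma>0$, or $\gamma=0$ and $y$ is regular.
\end{enumerate}
\end{asmp}

Condition (i) holds for every law in $\SCP_2$ of full support, and in particular for $N(0,\sigma^2I_{1+d})$ with any $\sigma>0$.
It also holds for the \textit{balanced Gaussian law}, under which $W_0\sim N(0,\sigma^2I_d)$ and $A_0=\pm|W_0|$ with an independent uniform sign.

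\begin{thm}\label{thm:main}
Under Assumption~\ref{asmp:main}, every solution with initial law $\nu_0$ satisfies
\begin{equation*}
\lim_{t\to\infty}Q(\nu_t)=\lim_{t\to\infty}\FF(t)=Q_*.
\end{equation*}
Moreover, the residual $r_t$ converges to a limit that does not depend on the solution or on $\nu_0$.
\end{thm}

For $\gamma>0$, the number $Q_*$ is the optimal value of the convex problem penalized by the variation norm \cite{Bach,PilanciErgen}.
For $\gamma=0$, suppose that the inputs are nonzero and pairwise nonparallel, as is the case for distinct points with a bias coordinate.
If $r\cdot\psi\equiv0$, then the jump $r_j\xi_j$ of its gradient across $\xi_j^\perp$ vanishes for each $j$, so $r=0$.
The range of $\psi$ therefore spans $\RR^n$, and $Q_*=\inf F$.
For the square loss, Theorem~\ref{thm:main} then says that the training error tends to zero for almost every label vector.

\subsection{Second main result: finite width and discrete time}

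Let $\mathcal G\subset\SCP_2$ be the set of initial laws from which every solution satisfies $\FF(t)\to Q_*$.

We now specify the gradient estimates in \eqref{eq:discrete}.
Let $\nu^k$ be the empirical law of the $N$ neurons at step $k$, and let $r^k$ be its residual.
Draw a batch $I_k\subset\{1,\ldots,n\}$ of a prescribed nonzero size, uniformly and independently of the past, and set $\hat r_j^k=(n/|I_k|)r_j^k\mathbf 1_{\{j\in I_k\}}$.
Then $\hat g^k$ is the vector \eqref{eq:force} with $r=\hat r^k$, $x=X^k$, and $\chi_j=\mathbf 1_{\{w\cdot\xi_j>0\}}$.
This is $N$ times the gradient computed by backpropagation.
As in \cite{HuffmanCohen}, the factor $N$ amounts to a rescaling of $\varepsilon$.

\begin{thm}\label{thm:stability}
Let $\nu_0\in\mathcal G$ and $\eta>0$.
There are $T<\infty$ and a $\WW_2$-neighborhood $\mathcal N$ of $\nu_0$ with the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
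\item We have $\mathcal N\subset\mathcal G$, and along every solution with initial law in $\mathcal N$ the objective is at most $Q_*+\eta$ at all times $t\geq T$.
\item Consider runs of \eqref{eq:discrete}, with any widths and batch sizes, whose initial empirical laws converge to $\nu_0$ in $\WW_2$ and whose step sizes tend to zero.
Along these runs, for every $T'>T$,
\begin{equation*}
\PP\Bigl(\max_{T\leq kh\leq T'}Q(\nu^k)>Q_*+\eta\Bigr)\longrightarrow0.
\end{equation*}
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:width}
Under Assumption~\ref{asmp:main}, the set $\mathcal G$ is open and dense in $\SCP_2$.
If $x_1,x_2,\ldots$ are independent with law $\nu_0$, then almost surely, for all sufficiently large $N$, the objective converges to $Q_*$ along every solution of width $N$ starting from $x_1,\ldots,x_N$.
\end{cor}

Theorem~\ref{thm:stability}(ii) therefore applies at each such fixed width.
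It also applies when $N\to\infty$ and $h\to0$ together, with no relation between the two.

\subsection{Comparison with gradient flow}

A \textit{gradient flow} is a process $X$ with locally absolutely continuous paths and $\WW_2$-continuous laws $\nu_t$ such that, almost surely, $-\dot X_t\in G(r_t,X_t)$ for almost every $t$.

\begin{prop}\label{prop:gf}
Let $\xi_1,\xi_2\in\RR^2$ be unit vectors with $\xi_1\cdot\xi_2=-1/4$, let $\gamma=1$, and let
\begin{equation*}
F(f)=\tfrac12(20-f_1)_+^2+\tfrac12(2-f_2)_+^2.
\end{equation*}
Suppose that $|A_0|=|W_0|$ and $W_0\cdot\xi_1\neq0$ almost surely, and that $\EE|X_0|^2\leq e^{-46}$.
Then every gradient flow satisfies $Q(\nu_t)\geq Q_*+1/3$ for all $t\geq1$.
\end{prop}

The hypotheses hold for the balanced Gaussian law with small $\sigma$, and almost surely for its empirical laws at all large widths.
By Theorem~\ref{thm:main} and Corollary~\ref{cor:width}, Adam converges to $Q_*$ from the same initializations.

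\section{Energy estimates}\label{sec:energy}

We begin with the well-known bound on Adam's speed.
Set
\begin{equation*}
B\defeq\rho_1\sqrt{\frac{d+1}{\rho_2(2\rho_1-\rho_2)}}\geq1.
\end{equation*}

\begin{lem}\label{lem:speed}
Let $M,V$ solve the last two equations of \eqref{eq:system} with $M_0=V_0=0$ and $g_{t,i}^2\leq p_{t,i}$, and let $S_t=\mathsf S(t,V_t)$.
Then $|M_t/S_t|\leq B$ for $t>0$.
Each $S_{t,i}$ is locally absolutely continuous on $(0,\infty)$, and there are $c,C>0$, depending only on $\rho_1,\rho_2,\varepsilon$, such that
\begin{equation*}
\dot S_{t,i}\geq-\tfrac54\rho_1S_{t,i},\qquad
S_{t,i}\leq C\bigl(1+\sqrt{V_{t,i}}\bigr),\qquad
\inf_{t\geq1}S_{t,i}\geq c.
\end{equation*}
\end{lem}

\begin{proof}
Variation of constants and the Cauchy--Schwarz inequality give
\begin{equation*}
M_{t,i}^2\leq\rho_1^2\int_0^te^{-(2\rho_1-\rho_2)(t-\tau)}\dd\tau\int_0^te^{-\rho_2(t-\tau)}p_{\tau,i}\dd\tau
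=\frac{B^2}{d+1}\bigl(1-e^{-(2\rho_1-\rho_2)t}\bigr)V_{t,i}.
\end{equation*}
This proves the speed bound for the first denominator.
For the second, use also $(1-e^{-(2\rho_1-\rho_2)t})(1-e^{-\rho_2t})\leq(1-e^{-\rho_1t})^2$.

The function $e^{2\rho_1t}V_{t,i}$ is nondecreasing and locally absolutely continuous, and hence so is its square root.
This gives the remaining claims for the first denominator.
The second equals $\vartheta(t)\sqrt{V_{t,i}}+\varepsilon(1-e^{-\rho_1t})$, where $\vartheta(t)=(1-e^{-\rho_1t})(1-e^{-\rho_2t})^{-1/2}$ is bounded.
Since $\frac12(1-\frac z2)\leq z/(e^z-1)\leq1$ for $z>0$,
\begin{equation*}
\frac{\dot\vartheta(t)}{\vartheta(t)}=\frac{\rho_1}{e^{\rho_1t}-1}-\frac{\rho_2}{2(e^{\rho_2t}-1)}\geq-\frac{\rho_1}4.
\end{equation*}
Thus $e^{5\rho_1t/4}S_{t,i}$ is nondecreasing, and the claims follow.
\end{proof}

Until the end of Section~\ref{sec:escape} we fix a solution.
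Constants $c,C>0$ may depend on the model, on the initial law, and on a reference vector $\bar r\in\RR^n$.
They never depend on time or on the sample path.
The size of the force on the inner weights is measured by
\begin{equation*}
Y_t\defeq|X_t|\quad\text{if }\gamma>0,\qquad Y_t\defeq|A_t|\quad\text{if }\gamma=0.
\end{equation*}

\begin{prop}\label{prop:energy}
The following hold, where the pathwise statements are almost sure.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The energy $\FF$ decreases to a limit $q_\infty\geq Q_*$, and $\int_0^\infty\EE\bigl[D_t+|\dot X_t|^2\bigr]\dd t<\infty$.
\item The residual is bounded and locally Lipschitz, with $|\dot r_t|\leq C\,\EE\bigl[|X_t||\dot X_t|\bigr]$.
We have $\EE|X_t|^2\leq C(1+t)$, and $\EE|X_t|^2\leq C$ if $\gamma>0$.
\item For $\bar r\in\RR^n$ and $t\geq0$,
\begin{equation}\label{eq:pathwise}
U_{\bar r}(X_t)+\frac14\int_0^tD_\tau\dd\tau\leq U_{\bar r}(X_0)+C\int_0^t|r_\tau-\bar r||X_\tau|\dd\tau.
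\end{equation}
\item For $t\geq0$,
\begin{equation}\label{eq:momentum}
|M_t|\leq C(1+|X_t|),\qquad|M_t|^2\leq C(1+|X_t|)D_t,\qquad|M_t^w|^2\leq C(1+Y_t)D_t.
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
By Lemma~\ref{lem:speed}, $|X_t|\leq|X_0|+Bt$.
Thus $\phi_t\defeq A_t\psi(W_t)$ is locally Lipschitz with $|\dot\phi_t|\leq C|X_t||\dot X_t|$, and Fubini's theorem gives the bound on $\dot r$.
On bounded time intervals, $|g_t|$, $|M_t|$, and $D_t\leq B|M_t|$ are therefore bounded by a multiple of $1+|X_0|$.
This justifies the expectations below and shows that $D_t\to0$ as $t\downarrow0$.

The derivative of $W_t\cdot\xi_j$ vanishes almost everywhere on its zero set.
Hence, whichever values $\chi_j$ occur in $g_t$,
\begin{equation}\label{eq:chain}
g_t\cdot\dot X_t=r_t\cdot\dot\phi_t+\gamma X_t\cdot\dot X_t
=\frac{\dd}{\dd t}U_{\bar r}(X_t)+(r_t-\bar r)\cdot\dot\phi_t
\end{equation}
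for almost every $t$.
Lemma~\ref{lem:speed} also gives
\begin{equation}\label{eq:kinetic}
\frac{\dot D_t}{2\rho_1}=\sum_{i=0}^d\left(\frac{M_{t,i}(g_{t,i}-M_{t,i})}{S_{t,i}}-\frac{M_{t,i}^2\dot S_{t,i}}{2\rho_1S_{t,i}^2}\right)
\leq-g_t\cdot\dot X_t-\frac14D_t.
\end{equation}
Integrating \eqref{eq:chain} and \eqref{eq:kinetic} proves (iii).
The expectation of the middle expression in \eqref{eq:chain} is $\frac{\dd}{\dd t}Q(\nu_t)$, so
\begin{equation*}
\FF(t')+\frac14\int_t^{t'}\EE D_\tau\dd\tau\leq\FF(t),\qquad0\leq t\leq t'.
\end{equation*}
Since $|\dot X_t|^2\leq CD_t$ for $t\geq1$, this proves (i).

The loss is at most $Q(\nu_0)$, and $|\nabla F|^2\leq2\Lambda F$ because $F\geq0$.
Hence $r$ is bounded.
If $\gamma>0$, the energy bounds the second moment.
In general, $\EE|X_t-X_0|^2\leq t\int_0^\infty\EE|\dot X_\tau|^2\dd\tau$, which completes (ii).

Finally, $|g_{\tau,i}|\leq\sqrt{p_{\tau,i}}\leq C|X_\tau|$ for all $i$, and $\sqrt{p_{\tau,i}}\leq CY_\tau$ for $i\geq1$.
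Both $|X|$ and $Y$ are $B$-Lipschitz in time.
Variation of constants therefore bounds $|M_{t,i}|$ and $S_{t,i}$ by $C(1+|X_t|)$, and by $C(1+Y_t)$ when $i\geq1$.
This gives (iv).
\end{proof}

For a function $z$ of time, write
\begin{equation*}
\av z_t\defeq\rho_1\int_0^te^{-\rho_1(t-\tau)}z_\tau\dd\tau,
\end{equation*}
so that $M_t=\av g_t$.
If $z$ is locally Lipschitz and $0\leq L\leq t$, then integrating $\dot z$ gives
\begin{equation}\label{eq:averages}
\av{|z-z_t|}_t\leq\rho_1^{-1}\av{|\dot z|}_t,\qquad
\sup_{t-L\leq\tau\leq t}|z_\tau-z_t|\leq\rho_1^{-1}e^{\rho_1L}\av{|\dot z|}_t.
\end{equation}
We measure recent motion by
\begin{equation*}
\omega_t\defeq\av{|\dot X|}_t,\qquad
\widehat D_t\defeq D_t+|\dot X_t|^2+\av{|\dot X|^2}_t,\qquad
\DD(t)\defeq\EE\widehat D_t.
\end{equation*}
The Cauchy--Schwarz inequality, Tonelli's theorem, and Proposition~\ref{prop:energy}(i) yield
\begin{equation}\label{eq:integrable}
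\omega_t\leq\min\bigl\{B,\widehat D_t^{1/2}\bigr\},\qquad\int_0^\infty\DD(t)\dd t<\infty.
\end{equation}

\section{Long-time behavior of the residual}\label{sec:residual}

In this section the initial law is an arbitrary element of $\SCP_2$.

\subsection{Momentum and activation patterns}

Fix $\bar r\in\RR^n$, abbreviate $u_s=u_s(\bar r)$, and set $e_t\defeq\av{|r-\bar r|}_t$.
By \eqref{eq:averages} and Proposition~\ref{prop:energy}(ii),
\begin{equation}\label{eq:e}
e_t\leq|r_t-\bar r|+C\Bigl(\sup_{\tau\leq t}\EE|X_\tau|^2\Bigr)^{1/2}\av{\EE|\dot X|^2}_t^{1/2}.
\end{equation}
Define a symmetric operator on $\RR\times E_s$ by
\begin{equation*}
H_s(a,w)\defeq(u_s\cdot w+\gamma a,\ au_s+\gamma w).
\end{equation*}
By \eqref{eq:linear}, $U_{\bar r}(x)=\frac12x\cdot H_sx$ on $\RR\times\mathcal C_s$.
The eigenvalues of $H_s$ belong to $\{\gamma,\gamma+|u_s|,\gamma-|u_s|\}$, and there are finitely many patterns.
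Consequently, for $s\notin\Sigma(\bar r)$ and $x\in\RR\times E_s$,
\begin{equation}\label{eq:gap}
|H_sx|\geq c|x|\quad\text{if }\gamma>0,\qquad
|(H_sx)^w|\geq c|a|\quad\text{if }\gamma=0.
\end{equation}
The remaining patterns define the closed cone $\mathcal Z\defeq\bigcup_{s\in\Sigma(\bar r)}\mathcal C_s$.
It contains the origin, because the zero pattern belongs to $\Sigma(\bar r)$.
If $r'\in\mathcal K_{\Sigma(\bar r)}$, then $|r'\cdot\psi(w)|\leq\gamma|w|$ on $\mathcal Z$.
Since $\psi$ is Lipschitz and $|a||w|\leq|x|^2/2$, it follows that
\begin{equation}\label{eq:lower}
U_{r'}(x)\geq-C_{r'}|a|\dist(w,\mathcal Z),\qquad x\in\RR^{1+d},\quad r'\in\mathcal K_{\Sigma(\bar r)}.
\end{equation}
This applies in particular to $r'=\bar r$.

The force may jump many times within the memory of the momentum.
The next lemma removes these jumps by projecting onto a nearby face.

\begin{lem}\label{lem:tracking}
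For every $L>0$ there is $C_L<\infty$ such that, almost surely, the following holds for each $t\geq L$.
There are a pattern $s$ and a point $x'=(A_t,w')\in\RR\times\mathcal C_s$ with $|x'|\leq|X_t|$ such that $H\defeq H_sx'$ satisfies
\begin{equation}\label{eq:tracking}
\begin{aligned}
|X_t-x'|&\leq C_L\omega_t,\\
|M_t^a-H^a|&\leq C(e^{-\rho_1L}+e_t)|X_t|+C_L\omega_t,\\
|P_sM_t^w-H^w|&\leq C(e^{-\rho_1L}+e_t)Y_t+C_L\omega_t.
\end{aligned}
\end{equation}
The constant $C$ does not depend on $L$.
\end{lem}

\begin{proof}
Let $s_j=0$ if $W_\tau\cdot\xi_j$ vanishes for some $\tau\in[t-L,t]$, and otherwise let $s_j$ be its sign on this interval.
By \eqref{eq:averages}, $W_t$ violates each constraint defining $\mathcal C_s$ by at most $C_L\omega_t$.
Hoffman's bound \cite{Hoffman} states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining constraints.
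The projection $w'$ of $W_t$ onto the convex cone $\mathcal C_s$ therefore satisfies $|W_t-w'|\leq C_L\omega_t$ and $|w'|\leq|W_t|$.

For $\tau\leq t$, define $\tilde g_\tau$ by the formula \eqref{eq:force} for $g_\tau$, keeping the values $\chi_j$ but replacing $(r_\tau,X_\tau)$ by $(\bar r,X_t)$.
Since $r$ is bounded,
\begin{align*}
|g_\tau^a-\tilde g_\tau^a|&\leq C|X_\tau-X_t|+C|r_\tau-\bar r||X_t|,&
|\tilde g_\tau^a|+|H^a|&\leq C|X_t|,\\
|g_\tau^w-\tilde g_\tau^w|&\leq C|X_\tau-X_t|+C|r_\tau-\bar r|Y_t,&
|\tilde g_\tau^w|+|H^w|&\leq CY_t.
\end{align*}
Suppose that $\tau\in[t-L,t]$.
Then $\chi_j=1$ if $s_j=1$ and $\chi_j=0$ if $s_j=-1$, while $P_s\xi_j=0$ if $s_j=0$.
Hence
\begin{equation*}
(\tilde g_\tau^a,P_s\tilde g_\tau^w)=\bigl(\bar r\cdot\psi(W_t)+\gamma A_t,\ A_tu_s+\gamma P_sW_t\bigr),
\end{equation*}
which is within $C_L\omega_t$ of $H$ by \eqref{eq:linear}.
The kernel in $M_t=\av g_t$ gives mass $1-e^{-\rho_1L}$ to $[t-L,t]$ and mass at most $e^{-\rho_1L}$ to $[0,t-L]$.
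Averaging these estimates and using \eqref{eq:averages} proves \eqref{eq:tracking}.
\end{proof}

\begin{lem}\label{lem:dichotomy}
There are $L_0,\eta_0>0$ such that, almost surely, whenever $t\geq L_0$ and $e_t\leq\eta_0$,
\begin{equation}\label{eq:dichotomy}
\dist(W_t,\mathcal Z)\leq C\widehat D_t^{1/2}
\qquad\text{or}\qquad
\min\{Y_t,Y_t^2\}\leq C\widehat D_t.
\end{equation}
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:tracking} with $L=L_0$.
If $s\in\Sigma(\bar r)$, the first alternative holds.
Otherwise we combine \eqref{eq:gap} and \eqref{eq:tracking}, choosing $e^{-\rho_1L_0}+\eta_0$ small enough to absorb the terms proportional to $Y_t$.
This gives $Y_t\leq C(|M_t|+\omega_t)$ if $\gamma>0$ and $Y_t\leq C(|M_t^w|+\omega_t)$ if $\gamma=0$.
In both cases, \eqref{eq:momentum} and \eqref{eq:integrable} yield $Y_t^2\leq C(1+Y_t)\widehat D_t$, which implies the second alternative.
\end{proof}

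\subsection{Identification of limit points}

Call a sequence $t_k\to\infty$ \textit{quiet} if $t_k\DD(t_k)\to0$.
Quiet sequences exist because $\DD$ is integrable.
The factor $t_k$ accounts for slow neurons: outside the tail of the initial law, every neuron has norm $O(t)$ at time $t$.

\begin{prop}\label{prop:critical}
Let $(t_k)$ be quiet and suppose that $r_{t_k}\to\bar r$.
Then $\EE|U_{\bar r}(X_{t_k})|\to0$, the vector $\bar r$ is a critical residual, and $\Phi(\bar r)=q_\infty$.
In particular, the limiting energy of every solution is a critical value.
\end{prop}

\begin{proof}
All limits are taken along $t=t_k$.
By \eqref{eq:e} and Proposition~\ref{prop:energy}(ii), $e_t\to0$.

\textit{Step 1: concentration near $\mathcal Z$.}
We claim that
\begin{equation}\label{eq:concentration}
\EE\bigl[|A_t|\dist(W_t,\mathcal Z)\bigr]\longrightarrow0.
\end{equation}
Recall that $|A_t|\leq Y_t$ and $\dist(W_t,\mathcal Z)\leq|X_t|$.
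In the first case of \eqref{eq:dichotomy}, and in the second when $Y_t\leq1$, the integrand is at most $C|X_t|\widehat D_t^{1/2}$.
In the remaining case it is at most $C|X_t|\widehat D_t$.
It is always at most $|X_t|^2$, and $|X_t|\leq(1+B)\max\{t,|X_0|\}$.
Splitting according to whether $|X_0|\leq t$, we bound the expectation in \eqref{eq:concentration} by
\begin{equation*}
C\sqrt{t\DD(t)}+Ct\DD(t)+C\,\EE\bigl[|X_0|^2\mathbf 1_{\{|X_0|>t\}}\bigr]\longrightarrow0.
\end{equation*}

\textit{Step 2: vanishing of the potential.}
If $\gamma=0$, then \eqref{eq:lower} applies to $\bar r$ and $-\bar r$, so \eqref{eq:concentration} gives $\EE|U_{\bar r}(X_t)|\to0$.
Suppose that $\gamma>0$.
Lemma~\ref{lem:tracking} and the identity $U_{\bar r}(x')=\frac12x'\cdot H$ give, for $t\geq L$,
\begin{equation*}
|U_{\bar r}(X_t)|\leq C|X_t|\bigl(|M_t|+(e^{-\rho_1L}+e_t)|X_t|+C_L\omega_t\bigr).
\end{equation*}
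The splitting used in Step 1, together with \eqref{eq:momentum}, shows that $\EE|M_t|^2\to0$.
Since $\EE|X_t|^2$ is bounded, we obtain $\limsup\EE|U_{\bar r}(X_t)|\leq Ce^{-\rho_1L}$.
Now let $L\to\infty$.

\textit{Step 3: the limiting value.}
Write $f^k=f(\nu_{t_k})$.
Since $\EE D_{t_k}\to0$, Step 2 gives
\begin{equation*}
F(f^k)-\bar r\cdot f^k=Q(\nu_{t_k})-\EE U_{\bar r}(X_{t_k})\longrightarrow q_\infty.
\end{equation*}
Thus $\Phi(\bar r)\leq q_\infty$.
Conversely, for any $f\in\RR^n$, convexity gives
\begin{equation*}
F(f^k)-\bar r\cdot f^k\leq F(f)-\bar r\cdot f+\sum_{j=1}^n(r_{t_k,j}-\bar r_j)(f_j^k-f_j).
\end{equation*}
Pass to a subsequence along which each $f_j^k$ converges in $[-\infty,\infty]$.
If the limit is finite, the $j$th summand tends to zero.
If it is $+\infty$, then $\bar r_j=\sup\ell_j'$, so the summand is eventually nonpositive, and the case $-\infty$ is symmetric.
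Hence $q_\infty\leq F(f)-\bar r\cdot f$ for all $f$, and $\Phi(\bar r)=q_\infty$.

\textit{Step 4: criticality.}
Let $r'\in\mathcal K_{\Sigma(\bar r)}$.
By \eqref{eq:lower} and \eqref{eq:concentration}, $\liminf\EE U_{r'}(X_t)\geq0$.
The duality inequality \eqref{eq:duality} then gives
\begin{equation*}
\Phi(\bar r)=q_\infty\geq\Phi(r')+\frac1{2\Lambda}|\bar r-r'|^2.
\end{equation*}
So $\bar r$ is the unique maximizer of $\Phi$ on $\mathcal K_{\Sigma(\bar r)}$.
The last assertion follows because $r$ is bounded and quiet sequences exist.
\end{proof}

\subsection{Convergence in time average}

\begin{prop}\label{prop:convergence}
Under Assumption~\ref{asmp:main}(ii), there is $\bar r\in\RR^n$ such that $\Phi(\bar r)=q_\infty$ and
\begin{equation}\label{eq:cesaro}
\lim_{T\to\infty}\frac1T\int_0^T|r_t-\bar r|\dd t=0.
\end{equation}
\end{prop}

\begin{proof}
Choose a quiet sequence $(t_k)$ along which the residual converges, and call the limit $\bar r$.
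Proposition~\ref{prop:critical} gives $\Phi(\bar r)=q_\infty$.

\textit{Case 1: $\gamma=0$ and $y$ is regular.}
The vector $\bar r$ is the only critical residual with value $q_\infty$, so the residual tends to $\bar r$ along every quiet sequence.
Hence, for each $\eta>0$, there is $\delta>0$ such that $t\DD(t)>\delta$ at all sufficiently large times with $|r_t-\bar r|>\eta$.
For large $T_1$, the set of such times in $[T_1,T]$ has measure at most $\delta^{-1}T\int_{T_1}^\infty\DD(t)\dd t$.
These times therefore have density zero, and \eqref{eq:cesaro} follows from the boundedness of $r$.

\textit{Case 2: $\gamma>0$.}
We show that $r_t\to\bar r$.
If not, fix $\eta\in(0,\eta_0)$ with $\eta<\limsup_{t\to\infty}|r_t-\bar r|$.
For large $k$, let $t_k'$ be the first time after $t_k$ at which $|r_t-\bar r|=\eta$.
The second moments are bounded, and the exponential average of an integrable function tends to zero.
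Thus \eqref{eq:e} gives $e_t\leq\eta_0$ on $[t_k,t_k']$ for large $k$, and \eqref{eq:dichotomy} holds there.

For $\delta\in(0,1)$, set $J(x)\defeq\bigl(-U_{\bar r}(x)-\delta|x|^2\bigr)_+$.
Then, almost everywhere,
\begin{equation*}
\frac{\dd}{\dd t}J(X_t)\leq C|X_t||\dot X_t|\mathbf 1_{\{J(X_t)>0\}}.
\end{equation*}
Suppose that $t\in[t_k,t_k']$ and $J(X_t)>0$.
By \eqref{eq:lower}, $\dist(W_t,\mathcal Z)\geq c\delta|X_t|$.
Since $Y_t=|X_t|$, \eqref{eq:dichotomy} gives $|X_t|\leq C\delta^{-1}\widehat D_t^{1/2}$ or $|X_t|\leq C\widehat D_t$.
We also have $|\dot X_t|\leq\min\{\widehat D_t^{1/2},B\}$, so in either case $|X_t||\dot X_t|\leq C\delta^{-1}\widehat D_t$.
Consequently,
\begin{equation*}
\EE J(X_{t_k'})\leq\EE|U_{\bar r}(X_{t_k})|+\frac C\delta\int_{t_k}^\infty\DD(t)\dd t\longrightarrow0.
\end{equation*}
It follows that $\liminf_k\EE U_{\bar r}(X_{t_k'})\geq-C\delta$.
Applying \eqref{eq:duality} at time $t_k'$ and using $Q(\nu_t)\leq\FF(t)$, we obtain
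\begin{equation*}
q_\infty\geq\Phi(\bar r)-C\delta+\frac{\eta^2}{2\Lambda}.
\end{equation*}
For small $\delta$ this contradicts $\Phi(\bar r)=q_\infty$.
\end{proof}

\section{Proof of the global optimality theorem: escape of large neurons}\label{sec:escape}

A neuron of norm $R$ responds to the residual over times of order $R$.
For large $R$, it therefore does not notice the initial phase of training or a set of times of density zero.
If it starts in a direction where the limiting potential is negative, we show that it remains in a cone on which the potential is negative.

\begin{prop}\label{prop:escape}
Suppose that Assumption~\ref{asmp:main}(i) holds and that $\bar r\in\RR^n$ satisfies \eqref{eq:cesaro}.
Then $U_{\bar r}\geq0$ on $\RR^{1+d}$.
\end{prop}

\begin{proof}
Suppose that $U_{\bar r}(a,w)<0$ at some point.
Then $|\bar r\cdot\psi(w)|>\gamma|w|$, so $U_{\bar r}(\varsigma,w/|w|)<0$ for one of the signs $\varsigma$.
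By homogeneity and Assumption~\ref{asmp:main}(i), there is $\kappa_0\in(0,1)$ such that the event
\begin{equation}\label{eq:event}
\bigl\{|X_0|\geq R_0,\ U_{\bar r}(X_0)\leq-\kappa_0|X_0|^2\bigr\}
\end{equation}
has positive probability for every $R_0$.
On each sample path, set $R=|X_0|$ and $\lambda_t=R+t$, so that $|X_t|\leq B\lambda_t$.

\textit{Step 1: a lower bound on the dissipation.}
We claim that there is $c_1>0$ with the following property.
For every $\kappa\in(0,1)$ there are $L,\eta,R_1>0$ such that
\begin{equation}\label{eq:rate}
t\geq L,\quad e_t\leq\eta,\quad R\geq R_1,\quad U_{\bar r}(X_t)\leq-\kappa\lambda_t^2
\qquad\Longrightarrow\qquad D_t\geq c_1\kappa^{2/3}\lambda_t.
\end{equation}
In this step, $c$ and $C$ do not depend on $\kappa$.
Let $\zeta>0$ be a sufficiently small multiple of $\kappa$.
Since $\omega_t\leq B$, we can choose $L$ and $\eta$, and then $R_1\geq1/\zeta$, so that all three right-hand sides in \eqref{eq:tracking} are at most $\zeta\lambda_t$.
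With $s$, $x'$, and $H$ as in Lemma~\ref{lem:tracking},
\begin{equation*}
U_{\bar r}(x')\leq-\kappa\lambda_t^2+C\zeta\lambda_t^2\leq-\tfrac12\kappa\lambda_t^2.
\end{equation*}
By \eqref{eq:lower}, this forces $s\notin\Sigma(\bar r)$, so \eqref{eq:gap} applies.

If $\gamma>0$, then $|X_t|\geq|x'|\geq c\sqrt\kappa\,\lambda_t$ and $|H|\geq c|x'|$.
For small $\zeta$, it follows that $|X_t|\geq1$ and $|M_t|\geq c|X_t|$.
By \eqref{eq:momentum}, $D_t\geq c|X_t|\geq c\kappa^{2/3}\lambda_t$.

If $\gamma=0$, then $U_{\bar r}(x')=A_tH^a$.
Both factors are at most $C\lambda_t$ in absolute value, so both are at least $c\kappa\lambda_t$ in absolute value.
For small $\zeta$, it follows that $|A_t|\geq1$, $|M_t^a|\geq|H^a|/2$, and $|M_t^w|\geq c|A_t|$.
The last two bounds in \eqref{eq:momentum} now give $D_t\geq c|H^a|^2/\lambda_t$ and $D_t\geq c|A_t|$.
Therefore $D_t^3\geq c(A_tH^a)^2/\lambda_t\geq c\kappa^2\lambda_t^3$.
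This proves \eqref{eq:rate}.

\textit{Step 2: trapping.}
Because $2/3<1$, we can fix $\kappa\in(0,\kappa_0/2]$ such that $c_1\kappa^{2/3}\geq16\kappa$.
With the corresponding $L,\eta,R_1$, define the deterministic objects
\begin{equation*}
\mathcal B\defeq\{t\geq0:t<L\text{ or }e_t>\eta\},\qquad
\Delta(t)\defeq\bigl|\mathcal B\cap[0,t]\bigr|+\int_0^t|r_\tau-\bar r|\dd\tau.
\end{equation*}
Since $\int_0^te_\tau\dd\tau\leq\int_0^t|r_\tau-\bar r|\dd\tau$, condition \eqref{eq:cesaro} gives $\Delta(t)=o(t)$.

Consider a path in the event \eqref{eq:event}, with $R_0\geq R_1$.
Suppose that $U_{\bar r}(X_\tau)\leq-\kappa\lambda_\tau^2$ for all $\tau\leq t$.
By \eqref{eq:rate},
\begin{equation}\label{eq:large-dissipation}
\frac14\int_0^tD_\tau\dd\tau\geq4\kappa\int_{[0,t]\setminus\mathcal B}\lambda_\tau\dd\tau
\geq2\kappa(\lambda_t^2-R^2)-4\kappa\lambda_t\Delta(t).
\end{equation}
Inserting this and $U_{\bar r}(X_0)\leq-2\kappa R^2$ into \eqref{eq:pathwise} gives
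\begin{equation*}
U_{\bar r}(X_t)\leq-2\kappa\lambda_t^2+C\lambda_t\Delta(t).
\end{equation*}
As $\Delta$ is continuous and $o(t)$, we may fix $R_0$ so large that $C\Delta(t)\leq\frac\kappa2(R_0+t)$ for all $t\geq0$.
The last bound then becomes $U_{\bar r}(X_t)\leq-\frac32\kappa\lambda_t^2$.
By continuity, $U_{\bar r}(X_t)\leq-\kappa\lambda_t^2$ for all times, and so \eqref{eq:large-dissipation} holds for every $t$.
Thus $\int_0^\infty D_t\dd t=\infty$ on an event of positive probability, contradicting Proposition~\ref{prop:energy}(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Propositions~\ref{prop:convergence} and~\ref{prop:escape} provide $\bar r$ with $\Phi(\bar r)=q_\infty$ and $U_{\bar r}\geq0$.
By \eqref{eq:duality},
\begin{equation*}
Q(\nu)\geq q_\infty+\frac1{2\Lambda}|\nabla F(f(\nu))-\bar r|^2,\qquad\nu\in\SCP_2.
\end{equation*}
Hence $Q_*\geq q_\infty$.
Since $Q_*\leq Q(\nu_t)\leq\FF(t)\to q_\infty$, both the objective and the energy converge to $Q_*$.
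The same inequality shows that the residual tends to $\bar r$ along every minimizing sequence of $Q$.
In particular $r_t\to\bar r$, and $\bar r$ is determined by the optimization problem alone.
\end{proof}

\section{Proofs of the finite-width and discrete-time results}\label{sec:stability}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
There are finitely many critical values, so we can choose $\eta'\in(0,\eta)$ such that none lies in $(Q_*,Q_*+\eta']$.
We claim that there are $T$ and a neighborhood $\mathcal N$ of $\nu_0$ such that $\FF(T)\leq Q_*+\eta'$ for every solution with initial law in $\mathcal N$.
Otherwise there are solutions $Z^l$ whose initial laws converge to $\nu_0$ and whose energies satisfy $\FF^l(l)>Q_*+\eta'$.
By monotonicity, $\FF^l>Q_*+\eta'$ on $[0,l]$.
Lemma~\ref{lem:compactness}(i) then produces a solution from $\nu_0$ with $\FF(t)\geq Q_*+\eta'$ for all $t$, contrary to $\nu_0\in\mathcal G$.

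For initial laws in $\mathcal N$, the objective is therefore at most $Q_*+\eta'$ after time $T$.
The limiting energy lies in $[Q_*,Q_*+\eta']$ and is a critical value by Proposition~\ref{prop:critical}.
It must equal $Q_*$, which proves (i).

For (ii), start from any subsequence of the runs.
By Lemma~\ref{lem:compactness}(ii) and the bound just proved, it has a further subsequence along which
\begin{equation*}
\limsup\max_{T\leq kh\leq T'}Q(\nu^k)\leq Q_*+\eta'\qquad\text{almost surely}.
\end{equation*}
Since $\eta'<\eta$, the probabilities in (ii) tend to zero.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:width}]
The set $\mathcal G$ is open by Theorem~\ref{thm:stability}(i).
By Theorem~\ref{thm:main}, it contains $(1-\delta)\nu+\delta N(0,I_{1+d})$ for all $\nu\in\SCP_2$ and $\delta\in(0,1)$, so it is dense.
It also contains $\nu_0$, and the empirical laws converge to $\nu_0$ in $\WW_2$ almost surely.
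\end{proof}

\appendix

\section{Auxiliary results}\label{sec:auxiliary}

\begin{lem}[Duality inequality]
For all $\nu\in\SCP_2$ and $r\in\RR^n$,
\begin{equation}\label{eq:duality}
Q(\nu)\geq\Phi(r)+\int U_r\dd\nu+\frac1{2\Lambda}|\nabla F(f(\nu))-r|^2.
\end{equation}
\end{lem}

\begin{proof}
Let $F_r(f)=F(f)-r\cdot f$, so that $Q(\nu)=F_r(f(\nu))+\int U_r\dd\nu$.
Since $\nabla F_r$ is $\Lambda$-Lipschitz,
\begin{equation*}
\Phi(r)\leq F_r\bigl(f-\Lambda^{-1}\nabla F_r(f)\bigr)\leq F_r(f)-\frac1{2\Lambda}|\nabla F_r(f)|^2.
\end{equation*}
Take $f=f(\nu)$.
\end{proof}

\begin{lem}[Regular labels]\label{lem:regular}
Fix the inputs, $\gamma$, and the functions $\ell_j$.
Then Lebesgue-almost every $y\in\RR^n$ is regular.
If $\gamma=0$ and $F(f)=\frac12|f-y|^2$, the remaining label vectors lie in the zero sets of finitely many nonzero quadratic forms.
\end{lem}

\begin{proof}
Let $\Phi_0$ be the function $\Phi$ for $y=0$, so that $\Phi(r)=\Phi_0(r)-r\cdot y$.
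The sets $\mathcal K_\Sigma$ contain the origin and do not depend on $y$.
Each function
\begin{equation*}
q_\Sigma(y)\defeq\sup_{r\in\mathcal K_\Sigma}\bigl(\Phi_0(r)-r\cdot y\bigr)
\end{equation*}
is convex, and it is finite because $0\leq q_\Sigma(y)\leq F(0)$.
If $\bar r$ attains the supremum, then $-\bar r$ is a subgradient of $q_\Sigma$ at $y$.
Two locally Lipschitz functions are differentiable with equal gradients at almost every point where they coincide.
Hence, outside a null set, $q_\Sigma(y)=q_{\Sigma'}(y)$ implies that the corresponding maximizers agree, for all of the finitely many pairs $\Sigma,\Sigma'$.
Such $y$ are regular.

In the quadratic case, $\mathcal K_\Sigma$ is a subspace.
If $\Pi_\Sigma$ is the orthogonal projection onto it, the maximizer is $-\Pi_\Sigma y$ and the maximum is $\frac12|\Pi_\Sigma y|^2$.
A vector $y$ that is not regular therefore satisfies $y\cdot(\Pi_\Sigma-\Pi_{\Sigma'})y=0$ for some pair with $\Pi_\Sigma\neq\Pi_{\Sigma'}$.
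\end{proof}

\section{Compactness and existence of solutions}\label{sec:compactness}

We embed a run of \eqref{eq:discrete} in continuous time by interpolating $X$ linearly and solving the last two equations of \eqref{eq:system} with inputs $\hat g^k$ and $(\hat g^k)^2$ on $[kh,(k+1)h)$.
Because $\beta_i=e^{-\rho_ih}$, this reproduces $M^k$ and $V^k$ at time $kh$.
For a fixed realization of the batches, we regard the run as a process by choosing a neuron uniformly at random.

\begin{lem}\label{lem:compactness}
Let $\nu_0^l\to\nu_0$ in $\WW_2$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $Z^l$ is a solution from $\nu_0^l$, then along a subsequence $\FF^l$ converges pointwise to the energy of a solution from $\nu_0$.
\item Suppose that the $\nu_0^l$ are empirical laws and that $Z^l$ is a run from $\nu_0^l$ with step size $h_l\to0$.
After passing to a subsequence, the following holds for almost every realization of the batches.
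Every subsequence has a further one along which $Q(\nu_t^l)$ converges, locally uniformly in $t$, to the objective along a solution from $\nu_0$.
\end{enumerate}
\end{lem}

\begin{proof}
In both cases, Lemma~\ref{lem:speed} gives $|\dot X^l|\leq B$.
The functions $r^l$ and $Q(\nu^l_\cdot)$ are therefore uniformly bounded and uniformly Lipschitz on each interval $[0,T]$.
In (ii), the choice of $K$ ensures that $|\hat g_i^k|\leq b_i(r^k,X^k)$.
Thus, in both cases, $|M_t^l|\leq C_T(1+|X_0^l|)$ on $[0,T]$, and $Z^l$ is Lipschitz there with constant $C_T(1+|X_0^l|^2)$.

In (ii), let $(g^k,p^k)$ be the conditional expectation of $(\hat g^k,(\hat g^k)^2)$ given the earlier batches.
It belongs to $\Gamma(r^k,X^k)$ by unbiasedness and Jensen's inequality.
Extend it as a step function, and define
\begin{equation*}
\mathcal E_t^l\defeq\int_0^t\bigl(\rho_1(\hat g_\tau-g_\tau),\ \rho_2(\hat g_\tau^2-p_\tau)\bigr)\dd\tau.
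\end{equation*}
For each neuron, the values of $\mathcal E^l$ at the grid times form a martingale with increments bounded by $C_Th_l(1+|X_0^l|^2)$.
By Doob's inequality, the expectation of $\sup_{t\leq T}|\mathcal E_t^l|$ over the batches is at most $C_T\sqrt{h_l}(1+|X_0^l|^2)$.
Along a subsequence, the average of this supremum over the neurons therefore tends to zero almost surely, for every $T$.
Fix such a realization of the batches and any further subsequence.
In (i), set $\mathcal E^l=0$.

By the Arzel\`a--Ascoli theorem, the laws of $(Z^l,\mathcal E^l)$ are tight for locally uniform convergence.
After passing to a subsequence and using Skorokhod's representation, we may assume that $(Z^l,\mathcal E^l)\to(Z,0)$ locally uniformly, almost surely.
The variables $|X_0^l|^2$ are uniformly integrable.
Hence $r^l$ and $Q(\nu^l_\cdot)$ converge locally uniformly to the residual and the objective of $\nu_t=\Law(X_t)$.
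In (i), the bound $D_t^l\leq B|M_t^l|$ also gives $\FF^l(t)\to\FF(t)$.

It remains to show that $Z$ is a solution.
The position equation passes to the limit because the speed is bounded and $\mathsf S$ is continuous and positive for $t>0$.
On almost every path, the inputs $(g^l,p^l)$ are bounded on $[0,T]$.
They therefore have a weak limit point $(g,p)$ in $L^2(0,T)$, with which $Z$ satisfies the two memory equations.
Since $\Gamma$ is locally bounded with closed graph, the distance from $(g_t^l,p_t^l)$ to $\Gamma(r_t,X_t)$ tends to zero for almost every $t$.
This set is closed and convex, so Mazur's lemma gives $(g_t,p_t)\in\Gamma(r_t,X_t)$ almost everywhere, as in the convergence theorem of \cite[Section~1.4]{AubinCellina}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:existence}]
Approximate $\nu_0$ in $\WW_2$ by empirical laws and apply Lemma~\ref{lem:compactness}(ii) with full batches.
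If $\nu_0$ is the empirical law of $N$ points, take $\nu_0^l=\nu_0$.
The limiting law on paths is then the empirical law of $N$ paths.
\end{proof}

\section{Proof of the failure of gradient flow}\label{sec:gf}

\begin{proof}[Proof of Proposition~\ref{prop:gf}]
Let $y=(20,2)$ and $\varrho_j=-r_{t,j}=(y_j-f_j(\nu_t))_+\geq0$.
The rescaled weights $(a,w)=e^t(A_t,W_t)$ satisfy
\begin{equation*}
\dot a=u\cdot w\geq0,\qquad\dot w=au,\qquad u=\varrho_1\chi_1\xi_1+\varrho_2\chi_2\xi_2.
\end{equation*}
Thus $a^2-|w|^2$ remains zero.
It follows that $|\dot a|\leq|u||a|$, so $a$ keeps its sign.
As long as $\EE|X_t|^2\leq2$, we have $|f_j(\nu_t)|\leq1$, and hence
\begin{equation}\label{eq:early}
19\leq\varrho_1\leq21,\qquad\varrho_2\leq3,\qquad|X_t|\leq e^{23t}|X_0|.
\end{equation}
Since $\EE|X_0|^2\leq e^{-46}$, continuity shows that \eqref{eq:early} holds on $[0,1]$.

Consider a neuron with $a>0$, and set $z_j=w\cdot\xi_j$.
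Then
\begin{equation*}
\dot z_1=a\bigl(\varrho_1\chi_1-\tfrac14\varrho_2\chi_2\bigr),\qquad
\dot z_2=a\bigl(\varrho_2\chi_2-\tfrac14\varrho_1\chi_1\bigr).
\end{equation*}
Once $z_j$ is negative, it stays negative forever.
If $z_1(0)>0$, then on $[0,1]$ the function $z_1$ increases and $\dot z_2\leq-\frac74a\leq-\frac74A_0$.
Since $z_2(0)\leq A_0$, we obtain $z_2(1)<0$.
Therefore, for $t\geq1$, almost every neuron with positive output weight is active on at most one input.
This gives $f_1(\nu_t)_++f_2(\nu_t)_+\leq\frac12\EE|X_t|^2$, and so
\begin{equation*}
Q(\nu_t)\geq\sum_{j=1}^2\min_{z\in\RR}\bigl(\tfrac12(y_j-z)_+^2+z_+\bigr)=21,\qquad t\geq1.
\end{equation*}

On the other hand, the unit vector $\theta$ in the direction of $\xi_1+\xi_2$ satisfies $\theta\cdot\xi_j=\sqrt{3/8}$ for $j=1,2$.
Take two neurons with $a=|w|$, in the directions $\xi_1$ and $\theta$, whose contributions to the penalty are $18$ and $\sqrt{8/3}$.
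Their prediction is $(19,1)$, with loss $1$.
Hence $Q_*\leq19+\sqrt{8/3}<21-\frac13$.
\end{proof}

\end{document}
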